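\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pow}{\operatorname{pow}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Weak $\epsilon$-Nets for Balls in $d$ Dimensions:\\
the Optimal Constant is $\Theta(d\log d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be a set of $n$ points in $\R^d$. A weak $\epsilon$-net for balls is a set of points, placed anywhere in $\R^d$, that meets every Euclidean ball containing at least $\epsilon n$ points of $P$. Such nets exist with size $C_d/\epsilon$. In their work on discrete Voronoi games, Banik, De Carufel, Maheshwari and Smid obtained the constants $7$ in the plane and $21$ in space, and asked whether smaller nets exist. The greedy method behind these bounds gives a constant that is exponential in $d$. We prove that the best possible constant is $\Theta(d\log d)$. For every $d\geq 2$ and every $0<\epsilon\leq 1$, a net of size $O(d\log d/\epsilon)$ exists. For every fixed $\alpha>0$ and every $\epsilon\leq\exp(-d^{\alpha})$, some point sets require size $\Omega_\alpha(d\log d/\epsilon)$, even if only balls of one radius have to be met. It follows that the worst-case ratio between the piercing number and the fractional piercing number of a finite family of balls in $\R^d$ is $\Theta(d\log d)$.
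\end{abstract}

\section{Introduction}\label{sec:intro}

Many problems in discrete geometry and facility location ask for a few points that meet every heavily populated region of a given shape. If the points must be chosen among the population, the solution is called an $\epsilon$-net. If they can be placed anywhere, it is called a \emph{weak} $\epsilon$-net. Both notions go back to Haussler and Welzl~\cite{HW}; see~\cite{MV} for a survey.

Euclidean balls are the basic example in which free placement helps. In any fixed dimension $d\geq4$, an $\epsilon$-net for balls may need on the order of $\frac1\epsilon\log\frac1\epsilon$ points~\cite{PT}. In contrast, Matou\v{s}ek, Seidel and Welzl~\cite{MSW} showed that a weak $\epsilon$-net needs only $C_d/\epsilon$ points, where $C_d$ depends on the dimension alone.

Banik, De Carufel, Maheshwari and Smid~\cite{BDMS} found a use for the value of this constant. In the \emph{discrete Voronoi game}, one player opens several facilities, a rival then opens one, and each user goes to the nearest facility. They showed that a weak $\epsilon$-net for balls is a good strategy for the first player, and that the resulting bound on the rival's share is proportional to $C_d$. They obtained $C_2\leq7$ and $C_3\leq21$, and asked whether smaller nets can be constructed. In this paper, we determine the best value of $C_d$ in every dimension, up to an absolute constant factor.

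\subsection{Preliminaries and Related Work}\label{sec:prelim}

All balls are closed and Euclidean. The ball with center $c$ and radius $r$ is $B(c,r)$, and $[k]=\{1,\dots,k\}$. We assume throughout that $d\geq 2$ and $0<\epsilon\leq1$.

\begin{definition}[Weak $\epsilon$-net for balls]
Let $P$ be a multiset of $n\geq1$ points in $\R^d$. A ball is \emph{heavy} if it contains at least $\epsilon n$ points of $P$. A \emph{weak $\epsilon$-net} for $P$ is a set $N\subset\R^d$ that meets every heavy ball. We write $W(d,\epsilon)$ for the least number such that every $P$ has a weak $\epsilon$-net of at most that size, and we put $C_d=\sup_\epsilon \epsilon\, W(d,\epsilon)$.
\end{definition}

A set \emph{pierces} a finite family $\mathcal B$ of balls if it meets every member. The \emph{piercing number} $\tau(\mathcal B)$ is the least size of such a set. The \emph{fractional piercing number} $\tau^*(\mathcal B)$ is the least total weight of a nonnegative, finitely supported weighting of $\R^d$ that gives each member weight at least $1$.

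Two upper bounds on $W(d,\epsilon)$ were known. The $\epsilon$-net theorem~\cite{HW,KPW} gives $O(\frac d\epsilon\log\frac2\epsilon)$. The greedy method of~\cite{MSW,BDMS} gives $2^{O(d)}/\epsilon$. That method repeatedly takes a smallest heavy ball and pierces all balls that meet it and are at least as large. Exponentially many such balls can be pairwise disjoint, so this step has exponential cost.

The known superlinear lower bounds for balls concern nets contained in $P$. Pach and Tardos~\cite{PT} proved that the factor $\log\frac1\epsilon$ is needed for half-spaces in $\R^4$. Kupavskii, Mustafa and Pach~\cite{KMP} gained a further factor $d$ by placing copies of their example in orthogonal subspaces. Balls in $\R^3$ were settled recently~\cite{balls3}. These examples give no comparable bounds for weak nets. For instance, the $d+1$ vertices of a simplex enclosing $P$ meet every half-space that meets $P$.

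When $P$ is a fine grid in a large cube, finding a weak net amounts to covering the cube with congruent balls. Rogers~\cite{Rogers} showed that $\R^d$ can be covered with density $O(d\log d)$, and Coxeter, Few and Rogers~\cite{CFR} showed that density $\Omega(d)$ is necessary. As far as we know, the best previous bounds were therefore
$$\Omega(d)\leq C_d\leq 2^{O(d)} .$$
Artstein-Avidan and Slomka~\cite{AS} and Nasz\'odi~\cite{Naszodi} developed Rogers' argument into bounds on covering numbers in terms of fractional coverings by a slightly smaller body. A recent preprint~\cite{OAI} constructs convex bodies whose covering density has order $d\log d$; that result does not concern the Euclidean ball.

Other recent work treats related questions. Alon, Hanneke, Moran and Waknine~\cite{AHMW} give dimension-free nets that only have to come close to every heavy half-space. Bhore, Browne and Zheng~\cite{BBZ} prove polynomially superlinear lower bounds for weak nets with respect to convex sets. For the planar Voronoi game itself, the strategies of~\cite{BDMS} have been improved in~\cite{dBvW,small}.

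We prove that
$$C_d=\Theta(d\log d).$$
In Section~\ref{sec:upper}, we show that $W(d,\epsilon)=O(d\log d/\epsilon)$ for all $d$ and $\epsilon$ (Theorem~\ref{thm:upper}). Thus, up to a constant factor, Rogers' bound holds for every distribution of points and for all radii at once. In Section~\ref{sec:lower}, which contains most of the work, we prove a matching lower bound whenever $\epsilon\leq\exp(-d^\alpha)$ for a fixed $\alpha>0$ (Theorem~\ref{thm:lower}). The lower bound uses congruent balls only. Together, the two bounds show that the worst-case value of $\tau/\tau^*$ for balls in $\R^d$ is $\Theta(d\log d)$ (Corollary~\ref{cor:gap}). Section~\ref{sec:conclusion} lists open problems.

We use two standard probabilistic estimates. The first is Hoeffding's inequality~\cite{Hoeffding}. If $Z_1,Z_2,\dots$ are finitely many independent variables with mean zero, and $Z_i$ lies in an interval of length $l_i$, then $\Pr[\sum Z_i>s]\leq\exp(-2s^2/\sum l_i^2)$ for $s>0$. In particular, a uniformly random sign vector $\sigma$ and a fixed vector $v$ satisfy
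\begin{equation}\label{eq:signs}
\Pr\big[\ip{\sigma}{v}>s|v|\big]\leq e^{-s^2/2}.
\end{equation}
The second is~\cite[Theorem II.13]{DS}. Let $G$ be a matrix with $D$ rows and independent Gaussian entries of mean $0$ and variance $1/D$. Fix a subspace of dimension $j\leq D$ in its domain, and let $s>0$. With probability at least $1-2e^{-s^2/2}$, every $v$ in this subspace satisfies
\begin{equation}\label{eq:gauss}
\big|\,|Gv|-|v|\,\big|\leq\frac{\sqrt j+s}{\sqrt D}\,|v| .
\end{equation}

\section{Weak $\epsilon$-Nets of Size $O(d\log d/\epsilon)$}\label{sec:upper}

In this section, $P$ is a multiset of $n$ points in $\R^d$. We use the greedy procedure of~\cite{MSW,BDMS} to assign a scale to the points of $P$. A heavy ball that is much larger than the scale of one of its points is pierced by a simplex. The other heavy balls are pierced by a random sample, as in Rogers' argument.

\subsection{Scales and Perturbations}

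\begin{lemma}\label{lem:groups}
There are at most $2/\epsilon$ disjoint groups $P_i\subseteq P$, and balls $B(o_i,r_i)\supseteq P_i$, with the following property. Every heavy ball of radius $R$ contains more than $\epsilon n/2$ points that belong to groups with $r_i\leq R$.
\end{lemma}

\begin{proof}
Let $s=\lceil\epsilon n/2\rceil$. While at least $s$ points remain, take a smallest ball containing at least $s$ of them, and remove exactly $s$ of its points to form a group. This creates at most $n/s\leq2/\epsilon$ groups.

Let $B$ be a heavy ball of radius $R$, and consider the first moment at which $B$ contains fewer than $s$ remaining points. Until then $B$ was a candidate at every step, so all groups formed so far have $r_i\leq R$. They contain at least $\epsilon n-(s-1)>\epsilon n/2$ points of $B$.
\end{proof}

\begin{lemma}\label{lem:simplex}
For every ball $B(o,r)$, there are $d+2$ points that pierce all balls that meet $B(o,r)$ and have radius at least $2d^2r$.
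\end{lemma}

\begin{proof}
Take $o$ and the vertices of a regular simplex with center $o$ and circumradius $2dr$. Its inradius is $2r$. Let $B(c,R)$ be one of the given balls, and suppose that it misses $o$. Then $t=|c-o|$ satisfies $2d^2r\leq R<t\leq R+r$. Some vertex $x$ has $\ip{x-o}{c-o}\geq2rt$, and hence
$$|x-c|^2\leq 4d^2r^2-4rt+t^2=(t-r)^2-r^2-2r(t-2d^2r)\leq R^2 .\qedhere$$
\end{proof}

Rogers' argument replaces a ball by a slightly smaller one. For a general set $P$, the smaller ball may be empty. The next lemma repairs this by moving the points at random.

\begin{lemma}\label{lem:perturb}
Let $p\in B(c,R)$, let $0<r\leq R$, and let $\sigma\in\{-1,1\}^d$ be uniformly random. With probability at least $3/32$, the point $p+\frac{r}{4d}\sigma$ lies in $B\big(c,R-\frac{3r}{32d}\big)$.
\end{lemma}

\begin{proof}
Write $c-p=tv$ with $|v|=1$ and $0\leq t\leq R$. The variable $Z=\ip\sigma v$ is symmetric, with $\E Z^2=1$ and $\E Z^4\leq3$. The Paley--Zygmund inequality gives $\Pr[Z^2\geq1/4]\geq3/16$, so $\Pr[Z\geq1/2]\geq3/32$. When $Z\geq1/2$, the squared distance from the new point to $c$ is at most
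$$t^2-\frac{tr}{4d}+\frac{r^2}{16d}.$$
This is convex in $t$. At both $t=0$ and $t=R$, it is at most $R^2-\frac{3Rr}{16d}\leq\big(R-\frac{3r}{32d}\big)^2$.
\end{proof}

\subsection{Constructing the Net}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that $W(d,\epsilon)\leq C\,d\log d/\epsilon$ for all $d\geq2$ and all $0<\epsilon\leq1$.
\end{theorem}

\begin{proof}
Form the groups of Lemma~\ref{lem:groups}. For each ball $B(o_i,r_i)$, put the $d+2$ points of Lemma~\ref{lem:simplex} in the net. Define a probability measure $\mu$ as follows. Choose a uniformly random point of $P$, and if it belongs to a group $P_i$, add $\frac{r_i}{4d}\sigma$ to it for a random sign vector $\sigma$. Let $\delta=1/(22d^3)$.

Let $B=B(c,R)$ be a heavy ball that is not yet pierced. Every group with a point in $B$ satisfies $R<2d^2r_i$. By Lemma~\ref{lem:groups}, more than $\epsilon n/2$ points of $B$ lie in groups with
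\begin{equation}\label{eq:scale}
r_i\leq R<2d^2r_i .
\end{equation}
For these groups, $\frac{3r_i}{32d}\geq\delta R$. Lemma~\ref{lem:perturb} now gives
\begin{equation}\label{eq:shrunk}
\mu\big(B(c,(1-\delta)R)\big)\geq 3\epsilon/64 .
\end{equation}

Next we define a finite family of \emph{test balls} that does not depend on $B$. For each $i$ with $r_i>0$, the centers range over a maximal $(\delta r_i/4)$-separated subset of $B(o_i,3d^2r_i)$. The radii range over the positive multiples of $\delta r_i/4$ up to $2d^2r_i$. By comparing volumes, each group has at most
$$(1+24d^2/\delta)^d\cdot 8d^2/\delta\leq T:=(529d^5)^{d+1}$$
test balls.

Take a group that has a point in $B$ and satisfies~\eqref{eq:scale}. Then $c\in B(o_i,3d^2r_i)$. So some test ball has its center within $\delta r_i/4$ of $c$ and its radius in $[R-\delta r_i/2,\,R-\delta r_i/4]$. This test ball is contained in $B$ and contains $B(c,(1-\delta)R)$. By~\eqref{eq:shrunk}, it is enough to pierce all test balls of measure at least $3\epsilon/64$.

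Draw $\lceil\frac{64}{3\epsilon}\ln T\rceil$ independent points from $\mu$. Each of these test balls is missed with probability at most $1/T$. So for some outcome at most $2/\epsilon$ of them are missed, and we add one point in each. The net has size at most
$$\frac{2(d+2)}\epsilon+\Big\lceil\frac{64(d+1)\ln(529d^5)}{3\epsilon}\Big\rceil+\frac2\epsilon=O\Big(\frac{d\log d}\epsilon\Big).\qedhere$$
\end{proof}

\section{A Matching Lower Bound for Small $\epsilon$}\label{sec:lower}

In this section, we construct a set $P\subset\R^d$ such that any $|P|/100$ points of $\R^d$ miss a ball containing $\Omega(d\log d)$ points of $P$.

If the net had to be a subset of $P$, we could follow~\cite{KMP} and take $\Theta(d)$ independent copies of the example of~\cite{PT}, each contributing $\Omega(\log d)$ points to the ball. Subsection~\ref{sec:gadget} gives the version of that example that we need. The difficulty is to make all other locations useless to the net. To this end, our set $P$ contains many overlapping configurations of this kind, called \emph{lines}, each lying almost exactly on its own sphere (Subsection~\ref{sec:points}). Every point of $P$ is on a huge number of lines. We show in Subsection~\ref{sec:round} that an arbitrary point $z\in\R^d$ can be rounded to a point $x\in P$ so that, with few exceptions, each sphere either keeps $z$ well outside or belongs to a line through $x$ and is almost tangent to $z-x$ or turned away from it. In Subsection~\ref{sec:ball}, we choose a sphere that is not an exception for any point of the net, and perturb it to obtain an empty heavy ball.

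The idea that a point outside $P$ can serve only a few lines of an incidence structure also drives the lower bounds for convex sets in~\cite{BBZ}. Their ranges are convex hulls of low dimension. Ours are full-dimensional balls, which calls for a different construction.

Fix an integer $\kappa\geq400$. Until Theorem~\ref{thm:lower}, $q$ is a prime that is sufficiently large in terms of $\kappa$, and $\F$ is the field with $q$ elements. We set
$$b=q^\kappa,\qquad m=q^{10},\qquad w=m^{10},\qquad L=wm=m^{11},\qquad k=\Big\lfloor\frac{\log_2q}{20}\Big\rfloor,$$
$$\Lambda=100q,\qquad \xi=m^{-12},\qquad \rho=m^{-9/2},\qquad \eta=m^{-8}.$$
The dimension will be $513b$.

\subsection{A Configuration of Constant Dimension}\label{sec:gadget}

The set system in the next lemma, and the switching argument, are due to Pach and Tardos~\cite{PT}. We include a proof because we need coordinates that are polynomially bounded in the number of points.

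\begin{lemma}\label{lem:PT}
Let $H=2^{9k}$. There is a set $Y\subset\mathbb Z^7\cap[-H,H]^7$ with the following property. For every $Q\subseteq Y$ with $|Q|\leq|Y|/4$, there is $u\in\mathbb Z^7\cap[-H,H]^7$ such that $\ip uy\leq-1$ for all $y\in Q$, and $\ip uy\geq1$ for at least $k/2$ points $y\in Y$.
\end{lemma}

\begin{proof}
For $z\in\{0,1\}^k$, let $h(z)=\sum_iz_i4^i$ and $\bar h(z)=\sum_iz_i4^{k+1-i}$. For $j\in[k]$, let $\lambda_j=16^{k+1-j}$ and $\bar\lambda_j=16^j$. The set $Y$ consists of the $k2^k$ distinct points
$$y_{j,z}=\big(1,\ \lambda_j,\ \lambda_jh(z),\ \lambda_jh(z)^2,\ \bar\lambda_j,\ \bar\lambda_j\bar h(z),\ \bar\lambda_j\bar h(z)^2\big).$$
For $x,x'\in\{0,1\}^k$, let
$$u=\big(16^{k+1},\ -3h(x)^2,\ 6h(x),\ -3,\ -3\bar h(x')^2,\ 6\bar h(x'),\ -3\big).$$
All these coordinates are integers of absolute value at most $H$, and
$$\frac{\ip u{y_{j,z}}}{16^{k+1}}=1-3\Big(\frac{h(x)-h(z)}{4^j}\Big)^2-3\Big(\frac{\bar h(x')-\bar h(z)}{4^{k+1-j}}\Big)^2 .$$
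The first quotient on the right has absolute value less than $1/3$ if $z_i=x_i$ for all $i\geq j$, and more than $2/3$ otherwise. The same holds for the second quotient, with the condition that $z_i=x'_i$ for all $i\leq j$. Call $y_{j,z}$ a \emph{match} if both conditions hold. Then $\ip uy\geq1$ for matches, and $\ip uy\leq-1$ for all other $y\in Y$.

For each $j$, define a permutation $\pi_j$ of $\{0,1\}^k$. Two strings $z,z'$ that differ only in bit $j$ are swapped if $y_{j,z}\in Q$ or $y_{j,z'}\in Q$, and are fixed otherwise. Given $x$, let $z^0=x$, let $z^j=\pi_j(z^{j-1})$, and put $x'=z^k$. Then $z^{j-1}=(x'_1,\dots,x'_{j-1},x_j,\dots,x_k)$. A match with first index $j$ exists if and only if $x_j=x'_j$, that is, if and only if $\pi_j$ fixes $z^{j-1}$. In that case the match is $y_{j,z^{j-1}}$, which is not in $Q$.

If $x$ is uniformly random, so is each $z^{j-1}$. The expected number of swaps is therefore at most $2|Q|/2^k\leq k/2$. Hence some $x$ gives at least $k/2$ matches.
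\end{proof}

We now wrap this configuration around a torus, so that translations act on it by isometries. Since $H\leq q^{9/20}$, reduction modulo $q$ identifies $Y$ with a subset of $\F^7$. For $y\in\F^7$, let
$$\varphi(y)=\Big(1,\ \cos\tfrac{2\pi y_1}q,\ \sin\tfrac{2\pi y_1}q,\ \dots,\ \cos\tfrac{2\pi y_7}q,\ \sin\tfrac{2\pi y_7}q\Big)\in\R^{15}.$$

\begin{lemma}\label{lem:torus}
For every $Q\subseteq Y$ with $|Q|\leq|Y|/4$, there is $f_Q\in\R^{15}$ with $|f_Q|^2\leq2$ such that
\begin{enumerate}
\item $0\leq\ip{f_Q}{\varphi(y)}\leq2$ for all $y\in\F^7$,
\item $\ip{f_Q}{\varphi(y)}\leq1-q^{-2}$ for all $y\in Q$, and
\item $\ip{f_Q}{\varphi(y)}\geq1+q^{-2}$ for at least $k/2$ points $y\in Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $u$ from Lemma~\ref{lem:PT}, and define $f_Q$ by
$$\ip{f_Q}{\varphi(y)}=1+\frac1q\sum_{i=1}^7u_i\sin\frac{2\pi y_i}q .$$
The norm bound and the first claim follow from $7H\leq q$. For $y\in Y$, the inequality $|\sin s-s|\leq|s|^3/6$ gives
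$$\Big|\frac{q^2}{2\pi}\big(\ip{f_Q}{\varphi(y)}-1\big)-\ip uy\Big|=O(H^4/q^2)=O(q^{-1/5}).$$
This error is at most $1/2$, and the other two claims follow.
\end{proof}

We use $b$ copies of the torus. Let $A=\F^7\times\F^\kappa$ and $r=q^7+15b$. We write $e_i$ for the standard basis vector with index $i$, and $\one_S$ for the indicator vector of a set $S$. For $(y,\beta)\in A$, define
$$\psi(y,\beta)=\big(e_y,\ \varphi(y)\otimes e_\beta\big)\in\R^r .$$
Then $|\psi(t)|=3$ for all $t\in A$. For each $s\in A$, there is an orthogonal map $T_s$ of $\R^r$ such that $T_s\psi(t)=\psi(s+t)$ for all $t$. It permutes the vectors $e_y$ and $e_\beta$ and rotates each cosine--sine pair.

\subsection{The Point Set}\label{sec:points}

A \emph{position} is a pair $p=(i,j)\in[w]\times[m]$, and we say that it lies in \emph{row} $i$. There are $L$ positions. A \emph{word} is an element $a=(a_p)$ of $A^L$. A \emph{direction} is a vector $g\in\{0,1\}^L$ with exactly one $1$ in each row. The \emph{line} through $a$ with direction $g$ is
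$$\ell=\{a+tg:t\in A\},\qquad\text{where }(a+tg)_p=a_p+g_pt .$$
Each line has $|A|$ words, and each word lies on $\Delta=m^w=q^{10w}$ lines. So there are $|A|^{L-1}\Delta$ lines. Since $\ln(|A|^L\Delta)=O(\kappa m^{11}\log q)$, we have
\begin{equation}\label{eq:count}
|A|^L\Delta\leq\exp(m^{12}/4).
\end{equation}

To a word $a$, and to the line $\ell$ through $a$ with direction $g$, we attach the following subspaces of $\F^L\times A$:
$$U_a=\Big\{\Big(h,\sum_ph_pa_p\Big):h\in\F^L\Big\},\qquad U_\ell=\Big\{\Big(h,\sum_ph_pa_p\Big):h\in g^\perp\Big\}.$$
Here $g^\perp=\{h\in\F^L:\sum_ph_pg_p=0\}$. Their dimensions are $L$ and $L-1$. The subspace $U_\ell$ does not depend on the choice of $a\in\ell$, and a word $a'$ lies on $\ell$ if and only if $U_\ell\subset U_{a'}$. In particular, distinct lines have distinct subspaces, and two words lie on at most one common line. Two lines are \emph{adjacent} if $\dim(U_\ell\cap U_{\ell'})=L-2$. Distinct lines through a common word are adjacent.

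We first work in the Euclidean space
$$\mathcal H=\R^{\F^L\times A}\ \oplus\ (\R^L\otimes\R^A)\ \oplus\ (\R^L\otimes\R^r).$$
For a position $p$ and $t\in A$, let $E_p(t)=\big(0,\ e_p\otimes e_t,\ \frac1{30}e_p\otimes\psi(t)\big)$. These vectors have squared norm $1.01$, and they are orthogonal for different positions. For a word $a$, and for the line $\ell$ through $a$ with direction $g$, define
\begin{align*}
X_a&=\sqrt\Lambda\,q^{-(L+1)/2}\,\one_{U_a}+\frac1{\sqrt w}\sum_pE_p(a_p),\\
O_\ell&=\sqrt\Lambda\,q^{-(L-1)/2}\,\one_{U_\ell}+\frac m{m-1}\cdot\frac1{\sqrt w}\sum_{p:\,g_p=0}E_p(a_p),
\end{align*}
where the indicator vectors lie in the first summand of $\mathcal H$. The vector $O_\ell$ depends only on $\ell$.

For $a\in\ell$, write $O_\ell-X_a=M_{a,\ell}+M'_{a,\ell}$, where $M_{a,\ell}$ is the component in the first summand. For distinct lines $\ell,\ell'$ through $a$, counting the elements of the subspaces gives
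\begin{equation}\label{eq:M}
|M_{a,\ell}|^2=\Lambda\Big(1-\frac1q\Big),\qquad\ip{M_{a,\ell}}{M_{a,\ell'}}=\Lambda\Big(\frac1q-\frac2q+\frac1q\Big)=0 .
\end{equation}
If $p_i$ is the position in row $i$ at which $g$ equals $1$, then
\begin{equation}\label{eq:Mprime}
M'_{a,\ell}=\frac m{m-1}\cdot\frac1{\sqrt w}\sum_{i=1}^w\Big(\frac1m\sum_{p\text{ in row }i}E_p(a_p)-E_{p_i}(a_{p_i})\Big),
\end{equation}
which has squared norm $1.01m/(m-1)$. Thus the points $X_a$ with $a\in\ell$ lie on the sphere with center $O_\ell$ and radius $R$, where
$$R^2=\Lambda\Big(1-\frac1q\Big)+\frac{1.01\,m}{m-1}\in[1,100q].$$

We reduce the dimension by random projection, in the manner of Johnson and Lindenstrauss~\cite{JL}. The third summand is projected separately, so that $\psi$ can still be recovered exactly along every line. Let $D=256b$.

\begin{lemma}\label{lem:project}
There is a linear map $G:\mathcal H\to\R^D\times\R^D$ with the following properties.
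\begin{enumerate}
\item If $Z$ and $Z'$ are among the vectors $X_a$, $O_\ell$, $M_{a,\ell}$ and $E_p(t)$, then
$$|\ip{GZ}{GZ'}-\ip Z{Z'}|\leq\xi .$$
\item Let $a$ be a word, $g$ a direction, and $\ell$ the line they define. There is a linear map $K_{a,g}:\R^{2D}\to\R^r$ of operator norm at most $60$ such that $K_{a,g}GO_\ell=0$ and $K_{a,g}GX_{a+tg}=\psi(t)$ for all $t\in A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G=G_1\oplus G_2$, where $G_1$ acts on the first two summands, $G_2$ acts on the third, and both are Gaussian matrices as in~\eqref{eq:gauss}.

By~\eqref{eq:count}, the first claim involves at most $\exp(m^{12})$ vectors. Each has squared norm at most $2m$. For each pair of them and each of $G_1,G_2$, apply~\eqref{eq:gauss} with $s=m^7$ to the span of the two relevant components. With probability $1-o(1)$, all these estimates hold. Since $\sqrt D\geq16m^{20}$, lengths in these spans change by a factor within $1\pm m^{-13}/8$. Hence $\ip Z{Z'}$ changes by at most $\frac12m^{-13}|Z||Z'|\leq\xi$.

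For the second claim, define the isometric embedding
$$J:\R^r\to\R^L\otimes\R^r,\qquad Jv=\frac1{\sqrt w}\sum_{p:\,g_p=1}e_p\otimes T_{a_p}v .$$
The third component of $X_{a+tg}$ is $v_0+\frac1{30}J\psi(t)$, where $v_0$ is the contribution of the positions with $g_p=0$. The vector $v_0$ does not depend on $t$ and is orthogonal to the image of $J$. The third component of $O_\ell$ is $\frac m{m-1}v_0$.

Let $V$ be the span of $v_0$ and the image of $J$, so that $\dim V\leq r+1\leq16b$. Apply~\eqref{eq:gauss} with $s=4\sqrt b$. By~\eqref{eq:count}, with probability $1-o(1)$ we have $|G_2v|\geq|v|/2$ on $V$, simultaneously for all $(a,g)$. Define $K_{a,g}$ by taking the second factor of $\R^D\times\R^D$, projecting orthogonally onto $G_2V$, applying the inverse of $G_2|_V$, and finally applying $30J^{\mathsf T}$.
\end{proof}

Fix $G$ and the maps $K_{a,g}$. In $\R^{2D}\times\R^b=\R^{513b}$, define
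$$x_a=(GX_a,0),\qquad o_\ell=(GO_\ell,0),\qquad P=\{x_a:a\in A^L\}.$$
The last $b$ coordinates will serve only to make our balls congruent. Squared distances among the vectors $X_a$ and $O_\ell$ are preserved up to an additive error of $4\xi$. Distinct words satisfy $|X_a-X_{a'}|^2\geq2/w>4\xi$, so $|P|=|A|^L$. The \emph{power} of a point $z\in\R^{513b}$ with respect to a line $\ell$ is
$$\pow_\ell(z)=|z-o_\ell|^2-R^2 .$$
It satisfies
\begin{equation}\label{eq:power}
|\pow_\ell(x_a)|\leq4\xi\qquad\text{for all }a\in\ell .
\end{equation}

\subsection{Rounding a Point to a Word}\label{sec:round}

We call a line $\ell$ \emph{close} to $z$ if $\pow_\ell(z)\leq1/100$. Let $\Delta_0=q^{9w}$, which is much smaller than $\Delta$. The next proof uses the classical description of the cliques of a Grassmann graph (see~\cite{BCN}); we verify the part that we need.

\begin{lemma}\label{lem:rigid}
For every $z\in\R^{513b}$, there is a word $\nu(z)$ such that at most $2\Delta_0$ lines are close to $z$ without containing $\nu(z)$.
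\end{lemma}

\begin{proof}
Let $S$ be any set of at least $q^2$ lines close to $z$, and let $\ell,\ell'$ be independent and uniform in $S$. We have $\frac12\E|o_\ell-o_{\ell'}|^2\leq\E|o_\ell-z|^2$, and therefore
$$\tfrac12\E|O_\ell-O_{\ell'}|^2\leq R^2+0.01+2\xi\leq\Lambda(1-1/q)+1.03 .$$
The first summand of $\mathcal H$ contributes $\Lambda\big(1-q^{\dim(U_\ell\cap U_{\ell'})-(L-1)}\big)$ to $\frac12|O_\ell-O_{\ell'}|^2$. This is $0$ for equal lines, $\Lambda(1-1/q)$ for adjacent lines, and at least $\Lambda(1-1/q)+99$ otherwise. Let $\theta(S)$ be the probability that $\ell,\ell'$ are distinct and not adjacent. Let $V(S)$ be the expected contribution of the second summand. Since $\Lambda/|S|\leq0.01$, we obtain
\begin{equation}\label{eq:variance}
99\,\theta(S)+V(S)\leq1.04,\qquad\text{and in particular}\qquad\theta(S)<0.011 .
\end{equation}
We apply this inequality three times.

\medskip\noindent\emph{Step 1. Let $U\subset\F^L\times A$ be an $L$-dimensional subspace that is not of the form $U_a$. Then at most $\Delta_0$ close lines satisfy $U_\ell\subset U$.}

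Let $S$ be the set of these lines. We may assume that $|S|\geq q^2$. Since $U$ is not the graph of a linear map, it contains a vector $(0,t)$ with $t\neq0$. Thus $U=U_\ell\oplus\F\cdot(0,t)$ for every $\ell\in S$. Projecting to $\F^L$ shows that all lines of $S$ have the same direction $g$.

Fix a position $p_0$ with $g_{p_0}=1$, and represent each line of $S$ by its unique word with $a_{p_0}=0$. Let $a,a'$ be two representatives. Taking $h=e_p-g_pe_{p_0}\in g^\perp$ shows that $(0,a_p-a'_p)\in U$, so $a_p-a'_p\in\F t$. Hence at most $q$ values occur at each position.

Now let $a,a'$ be independent uniformly random representatives, and put $v_p=\Pr[a_p\neq a'_p]$. By the definition of $O_\ell$ and~\eqref{eq:variance},
$$\sum_{p:\,g_p=0}v_p\leq w\,V(S)\leq1.04\,w .$$
We claim that the entropy of $a_p$, in natural units, is at most $\frac23v_p\ln(mq)+\frac1m$. Let $1-s$ be the probability of the most likely value. If $s>1/4$, then $v_p\geq s>1/4$, and the claimed bound exceeds $\ln q$. If $s\leq1/4$, then $v_p\geq2s(1-s)\geq3s/2$. In this case, give weight $1$ to the most likely value and weight $1/(mq)$ to each other value. By Gibbs' inequality, the entropy is at most $s\ln(mq)+\ln(1+1/m)$, which proves the claim.

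We use the claim where $g_p=0$, and the bound $\ln q$ at the other $w$ positions. Subadditivity of entropy gives
$$\ln|S|\leq\tfrac23\cdot1.04\,w\cdot11\ln q+\frac Lm+w\ln q\leq9w\ln q .$$

\medskip\noindent\emph{Step 2. In any set $S$ of more than $2\Delta_0$ close lines, more than $\Delta_0$ lines contain a common word.}

Call a line of $S$ \emph{typical} if at most $|S|/10$ other lines of $S$ are not adjacent to it. By~\eqref{eq:variance}, at least $0.89|S|$ lines are typical. So there are two adjacent typical lines $\ell,\ell'$, and at least $0.8|S|-2$ lines $\ell''\in S$ are adjacent to both.

The quotient of $\F^L\times A$ by $U_\ell\cap U_{\ell'}$ has $q^2|A|$ elements. So at most $q^2|A|$ of the subspaces $U_{\ell''}$ contain $U_\ell\cap U_{\ell'}$. For each of the others, $U_{\ell''}\cap U_\ell$ and $U_{\ell''}\cap U_{\ell'}$ are distinct hyperplanes of $U_{\ell''}$, and so $U_{\ell''}\subset U_\ell+U_{\ell'}$. The $L$-dimensional subspace $U_\ell+U_{\ell'}$ therefore contains the subspaces of more than $|S|/2>\Delta_0$ lines of $S$. By Step~1, it equals $U_a$ for some word $a$, and these lines contain $a$.

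\medskip\noindent\emph{Step 3. At most one word lies on more than $q^2$ close lines.}

Suppose that $a\neq a'$ are two such words. Let $S$ consist of $q^2$ close lines containing $a$ but not $a'$, and $q^2$ close lines containing $a'$ but not $a$. For a line $\ell$ of the first kind, $\dim(U_\ell\cap U_{a'})\leq L-2$. If a line $\ell'$ of the second kind is adjacent to $\ell$, then this dimension is exactly $L-2$, and $U_\ell\cap U_{a'}\subset U_{\ell'}\subset U_{a'}$. That leaves at most $q+1$ choices for $\ell'$. Hence $\theta(S)\geq\frac12\big(1-\frac{q+1}{q^2}\big)$, contrary to~\eqref{eq:variance}.

\medskip
Let $\nu(z)$ be the word of Step~3 if there is one, and any word otherwise. If more than $2\Delta_0$ close lines avoided $\nu(z)$, then Step~2 would give a word different from $\nu(z)$ on more than $\Delta_0>q^2$ close lines. This is impossible.
\end{proof}

The next lemma says that no displacement of $x_a$ makes noticeable progress towards more than a small fraction of the centers around it.

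\begin{lemma}\label{lem:spread}
For every word $a$ and every $v\in\R^{513b}$, at most $\Delta/(2|A|)$ lines $\ell$ through $a$ satisfy $\ip v{o_\ell-x_a}>\rho|v|$.
\end{lemma}

\begin{proof}
We may assume that $v$ is a unit vector of $\R^{2D}$. Each line in question satisfies $\ip v{GM_{a,\ell}}>\rho/2$ or $\ip v{GM'_{a,\ell}}>\rho/2$.

Suppose that $j\geq1$ lines satisfy the first inequality. The average of their vectors $GM_{a,\ell}$ has squared norm greater than $\rho^2/4$. By~\eqref{eq:M} and Lemma~\ref{lem:project}, this squared norm is at most $\Lambda/j+\xi$. Since $\xi\leq\rho^2/8$, we get $j\leq8\Lambda/\rho^2$.

For the second inequality, put $\gamma_p=\ip v{GE_p(a_p)}$. The Gram matrix of the $L$ vectors $GE_p(a_p)$ has operator norm at most $1.01+L\xi\leq2$, so $\sum_p\gamma_p^2\leq2$. Choose the direction of $\ell$ uniformly at random. By~\eqref{eq:Mprime}, $\ip v{GM'_{a,\ell}}$ is a sum of $w$ independent variables of mean zero. The $i$th lies in an interval of length at most $\frac{2m}{(m-1)\sqrt w}\max_{p\text{ in row }i}|\gamma_p|$. The squares of these lengths sum to at most $16/w$. By Hoeffding's inequality, the sum exceeds $\rho/2$ with probability at most $\exp(-\rho^2w/32)=e^{-m/32}$.

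In total, there are at most $8\Lambda/\rho^2+e^{-m/32}\Delta\leq\Delta/(2|A|)$ such lines.
\end{proof}

We call a line $\ell$ \emph{safe} for $z$ if at least one of the following holds:
\begin{enumerate}
\item[(S1)] $\pow_\ell(z)>1/100$;
\item[(S2)] $\nu(z)\in\ell$ and $\ip{z-x_{\nu(z)}}{o_\ell-x_{\nu(z)}}\leq\rho\,|z-x_{\nu(z)}|$.
\end{enumerate}
Since $2\Delta_0\leq\Delta/(2|A|)$, Lemmas~\ref{lem:rigid} and~\ref{lem:spread} combine as follows.

\begin{corollary}\label{cor:safe}
For every $z\in\R^{513b}$, at most $\Delta/|A|$ lines are not safe for $z$. They form at most a $1/|P|$ fraction of all lines.
\end{corollary}

\subsection{Finding an Empty Heavy Ball}\label{sec:ball}

\begin{proposition}\label{prop:core}
There is a finite family $\mathcal B$ of congruent balls in $\R^{513b}$, each containing at least $bk/8$ points of $P$, such that $\tau(\mathcal B)>|P|/100$.
\end{proposition}

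\begin{proof}
Let $N\subset\R^{513b}$ with $|N|\leq|P|/100$. We construct a ball that avoids $N$. Call the words $\nu(z)$ with $z\in N$ \emph{marked}.

\medskip\noindent\emph{Choosing a line.}
Choose a word $a$ and a direction $g$ uniformly and independently, and let $\ell$ be the line they define. For $\beta\in\F^\kappa$, let
$$Q_\beta=\{y\in Y: a+(y,\beta)g\text{ is marked}\}.$$
The line $\ell$ is uniformly distributed, and so is each word $a+tg$. By Corollary~\ref{cor:safe}, the expected number of $z\in N$ for which $\ell$ is not safe is at most $1/100$. The expected number of $z\in N$ with $\nu(z)\in\ell$ is at most $|A|/100$. The expectation of $\sum_\beta|Q_\beta|$ is at most $b|Y|/100$. By Markov's inequality, we can fix $(a,g)$ so that
\begin{itemize}
\item $\ell$ is safe for every $z\in N$,
\item at most $|A|$ points $z\in N$ have $\nu(z)\in\ell$, and
\item $\sum_\beta|Q_\beta|\leq b|Y|/8$.
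\end{itemize}
Call $\beta$ \emph{sparse} if $|Q_\beta|\leq|Y|/4$. At least $b/2$ indices are sparse. Let $f_\beta=f_{Q_\beta}$ be the vector of Lemma~\ref{lem:torus} if $\beta$ is sparse, and let $f_\beta=0$ otherwise. Write $K=K_{a,g}$.

\medskip\noindent\emph{Defining the ball.}
Let $\sigma=(\sigma_\beta)\in\{-1,1\}^b$ be uniformly random, and put
$$\omega=\Big(-2\cdot\one_{\F^7\setminus Y},\ \sum_\beta\sigma_\beta f_\beta\otimes e_\beta\Big)\in\R^r .$$
Then $|\omega|^2\leq4q^7+2b\leq3b$, so $|K^{\mathsf T}\omega|\leq110\sqrt b$. Choose $\zeta\in[0,110]$ so that the vector
$$u=(K^{\mathsf T}\omega,\ \zeta\sigma)\in\R^{2D}\times\R^b$$
has norm exactly $110\sqrt b$. Define
$$B=\big\{z:\ \pow_\ell(z)\leq\eta\,(\ip uz-1)\big\}.$$
By Lemma~\ref{lem:project}, $\ip u{o_\ell}=0$. Hence $B$ is the ball with center $o_\ell+\eta u/2$ and squared radius $R^2-\eta+55^2\eta^2b$. This radius does not depend on any of our choices.

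The same lemma gives
\begin{equation}\label{eq:values}
\ip u{x_{a+(y,\beta)g}}=\ip\omega{\psi(y,\beta)}=
\begin{cases}\sigma_\beta\ip{f_\beta}{\varphi(y)}&\text{if }y\in Y,\\ \sigma_\beta\ip{f_\beta}{\varphi(y)}-2&\text{if }y\notin Y.\end{cases}
\end{equation}
By Lemma~\ref{lem:torus}, this value is at most $0$ unless $y\in Y$, $\beta$ is sparse and $\sigma_\beta=1$. In the remaining case it is at most $1-q^{-2}$ for $y\in Q_\beta$. Thus, for every $\sigma$,
\begin{equation}\label{eq:marked}
\ip u{x_{a'}}\leq1-q^{-2}\qquad\text{for all marked words }a'\in\ell .
\end{equation}

\medskip\noindent\emph{Choosing the signs.}
Fix $v=(v',v'')\in\R^{2D}\times\R^b$ and $s\geq m$. Write $Kv'=\big(\bar v,\sum_\beta v_\beta\otimes e_\beta\big)$, a vector of norm at most $60|v|$. Then
$$\ip uv=-2\ip{\one_{\F^7\setminus Y}}{\bar v}+\sum_\beta\sigma_\beta\ip{f_\beta}{v_\beta}+\zeta\ip\sigma{v''}.$$
The first term is at most $120q^{7/2}|v|\leq5s|v|$. By~\eqref{eq:signs}, outside an event of probability at most $2e^{-s^2/2}$, the second term is at most $85s|v|$ and $\ip\sigma{v''}\leq s|v|$. Although $\zeta$ depends on $\sigma$, it always lies in $[0,110]$. Therefore
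\begin{equation}\label{eq:noise}
\Pr\big[\ip uv>200s|v|\big]\leq2e^{-s^2/2}.
\end{equation}

Apply~\eqref{eq:noise} with $s=m^6$ to the vectors $z-o_\ell$ for $z\in N$. By~\eqref{eq:count}, there are at most $\exp(m^{12}/4)$ of them. Apply it also with $s=m$ to the at most $|A|$ vectors $z-x_{\nu(z)}$ with $z\in N$ and $\nu(z)\in\ell$. The total failure probability is $o(1)$. Moreover, with probability at least $1/2$, at least half of the sparse indices have $\sigma_\beta=1$. So we can fix $\sigma$ such that at least $b/4$ sparse indices have $\sigma_\beta=1$ and
\begin{align}
\ip u{z-o_\ell}&\leq200m^6|z-o_\ell|&&\text{for all }z\in N,\label{eq:far}\\
\ip u{z-x_{\nu(z)}}&\leq200m\,|z-x_{\nu(z)}|&&\text{for all }z\in N\text{ with }\nu(z)\in\ell.\label{eq:near}
\end{align}

\medskip\noindent\emph{The ball contains many points of $P$.}
For each sparse $\beta$ with $\sigma_\beta=1$, at least $k/2$ of the values~\eqref{eq:values} are at least $1+q^{-2}$. Since $4\xi\leq\eta q^{-2}$, the corresponding points lie in $B$ by~\eqref{eq:power}. Hence $|B\cap P|\geq bk/8$.

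\medskip\noindent\emph{The ball avoids $N$.}
Let $z\in N$. Since $\ell$ is safe for $z$, there are two cases.
\begin{enumerate}
\item Suppose that (S1) holds. Since $1\leq R^2\leq100q$, we have
$$|z-o_\ell|\leq|z-o_\ell|^2=\pow_\ell(z)+R^2\leq(1+10^4q)\pow_\ell(z).$$
By~\eqref{eq:far} and $\ip u{o_\ell}=0$,
$$\eta\ip uz\leq200m^{-2}(1+10^4q)\pow_\ell(z)<\pow_\ell(z).$$
So $z\notin B$.

\item Suppose that (S2) holds. Put $x=x_{\nu(z)}$ and $v=z-x$. By~\eqref{eq:power},
$$\pow_\ell(z)=|v|^2-2\ip v{o_\ell-x}+\pow_\ell(x)\geq|v|^2-2\rho|v|-4\xi .$$
By~\eqref{eq:marked} and~\eqref{eq:near}, $\ip uz-1\leq-q^{-2}+200m|v|$. Minimizing over $|v|$, we get
\begin{align*}
\pow_\ell(z)-\eta(\ip uz-1)&\geq\eta q^{-2}-4\xi-(\rho+100\eta m)^2\\
&\geq q^{-82}-4q^{-120}-4q^{-90}>0 .
\end{align*}
So $z\notin B$.
\end{enumerate}

Fix the vectors $f_Q$ once and for all. The ball $B$ is then determined by $a$, $g$, the sets $Q_\beta$ and $\sigma$. So only finitely many balls arise as $N$ varies, and they form the family $\mathcal B$.
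\end{proof}

\begin{theorem}\label{thm:lower}
For every $\alpha>0$, there is $c_\alpha>0$ such that
$$W(d,\epsilon)\geq c_\alpha\,\frac{d\log d}\epsilon\qquad\text{for all }d\geq2\text{ and }0<\epsilon\leq\exp(-d^\alpha).$$
The bound holds even if the net only has to meet the heavy balls of radius $1$.
\end{theorem}

\begin{proof}
Let $\kappa=\max\{400,\lceil120/\alpha\rceil\}$, and first let $d$ be large in terms of $\alpha$. By Bertrand's postulate, there is a prime $q$ with $\frac12(d/513)^{1/\kappa}\leq q\leq(d/513)^{1/\kappa}$. Take $P$ and $\mathcal B$ from Proposition~\ref{prop:core}, scaled so that the balls have radius $1$. Each ball contains at least $s=bk/8=\Omega_\alpha(d\log d)$ points of $P$. By~\eqref{eq:count}, $|P|\leq\exp(q^{120})\leq\exp(d^\alpha)$.

Regard $\R^{513b}$ as a subspace of $\R^d$, and replace each ball by the $d$-dimensional unit ball with the same center. The piercing number does not decrease, because the orthogonal projection of a piercing set onto the subspace is again a piercing set.

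Since $\epsilon|P|\leq1\leq s$, the integer $j=\lfloor s/(\epsilon|P|)\rfloor$ is positive. Take $j$ translates of the whole configuration, so far apart that balls from different translates are disjoint. Each ball contains at least $s\geq\epsilon j|P|$ points, so it is heavy. Piercing all of them takes more than
$$\frac{j|P|}{100}\geq\frac s{200\epsilon}$$
points.

For the finitely many remaining dimensions, take $\lfloor1/\epsilon\rfloor$ points at mutual distances greater than $2$. They require a net of size at least $1/(2\epsilon)$, and we decrease $c_\alpha$ accordingly.
\end{proof}

\begin{corollary}\label{cor:gap}
There are absolute constants $c,C>0$ such that the following holds for every $d\geq2$. Every finite family $\mathcal B$ of balls in $\R^d$ satisfies $\tau(\mathcal B)\leq C\,d\log d\cdot\tau^*(\mathcal B)$. Some nonempty finite family of unit balls in $\R^d$ satisfies $\tau(\mathcal B)\geq c\,d\log d\cdot\tau^*(\mathcal B)$.
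\end{corollary}

\begin{proof}
Let $\mathcal B$ be nonempty. Its fractional piercing number is the value of a finite linear program with integer data, so there is a rational optimal weighting. Clearing denominators gives a multiset for which every ball of $\mathcal B$ is heavy with $\epsilon=1/\tau^*(\mathcal B)$. Theorem~\ref{thm:upper} gives the first claim.

For the second claim and large $d$, take the family $\mathcal B$ from the proof of Theorem~\ref{thm:lower} with $\alpha=1$. Weight $1/s$ on each point of $P$ shows that $\tau^*(\mathcal B)\leq|P|/s$, whereas $\tau(\mathcal B)>|P|/100$. For bounded $d$, a single ball suffices.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the optimal constant in the linear bound for weak $\epsilon$-nets for balls has order $d\log d$. Table~\ref{tab:summary} compares this with the earlier bounds.

\begin{table}[h]
\centering
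\begin{tabular}{l|cc}
 & Lower bound on $C_d$ & Upper bound on $C_d$\\\hline
Earlier work & $\Omega(d)$~\cite{CFR} & $2^{O(d)}$~\cite{MSW,BDMS}\\
This paper & $\Omega(d\log d)$ & $O(d\log d)$
\end{tabular}
\caption{Bounds on the least $C_d$ such that weak $\epsilon$-nets of size at most $C_d/\epsilon$ always exist for balls in $\R^d$.\label{tab:summary}}
\end{table}

Piercing a family of unit balls is the same as covering their centers with unit balls. By Corollary~\ref{cor:gap}, the factor $d\log d$ between integral and fractional coverings by unit balls is therefore always sufficient for finite sets, and sometimes necessary. Our examples are highly structured, and they give no new lower bound on the density of a covering of all of $\R^d$. They do show that a proof of density $o(d\log d)$ cannot come from a general rounding theorem for fractional coverings by balls.

Several questions remain open. What is the order of $W(d,\epsilon)$ when $\log\frac1\epsilon=d^{o(1)}$, for example when $\epsilon=1/d$? Theorem~\ref{thm:upper} holds in that range, but Theorem~\ref{thm:lower} does not apply. What are the exact values of $C_2$ and $C_3$? Our absolute constants are too large to improve on the known bounds in these dimensions. Finally, Lemmas~\ref{lem:simplex} and~\ref{lem:perturb} rely on the smoothness of the Euclidean ball. For which other norms is the optimal constant polynomial in $d$?

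\begin{thebibliography}{99}

\bibitem{AHMW} N.~Alon, S.~Hanneke, S.~Moran and T.~Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

\bibitem{AS} S.~Artstein-Avidan and B.~A. Slomka. On weighted covering numbers and the Levi--Hadwiger conjecture. \emph{Israel J. Math.}, 209, 2015.

\bibitem{BDMS} A.~Banik, J.-L. De~Carufel, A.~Maheshwari and M.~Smid. Discrete Voronoi games and $\epsilon$-nets, in two and three dimensions. arXiv:1501.04843, 2015.

\bibitem{dBvW} M.~de~Berg and G.~van Wordragen. Improved bounds for discrete Voronoi games. arXiv:2602.16518, 2026. Preliminary version in \emph{Proc. WADS}, 2023.

\bibitem{BBZ} S.~Bhore, R.~Browne and D.~W. Zheng. Strong lower bounds for weak epsilon-nets. arXiv:2610.40982, 2026.

\bibitem{BCN} A.~E. Brouwer, A.~M. Cohen and A.~Neumaier. \emph{Distance-Regular Graphs}. Springer, 1989.

\bibitem{CFR} H.~S.~M. Coxeter, L.~Few and C.~A. Rogers. Covering space with equal spheres. \emph{Mathematika}, 6:147--157, 1959.

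\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~I, pages 317--366. North-Holland, 2001.

\bibitem{HW} D.~Haussler and E.~Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2:127--151, 1987.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26:189--206, 1984.

\bibitem{KPW} J.~Koml\'os, J.~Pach and G.~Woeginger. Almost tight bounds for $\epsilon$-nets. \emph{Discrete Comput. Geom.}, 7:163--173, 1992.

\bibitem{KMP} A.~Kupavskii, N.~H. Mustafa and J.~Pach. New lower bounds for $\epsilon$-nets. In \emph{Proc. 32nd Symposium on Computational Geometry}, 2016.

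\bibitem{MSW} J.~Matou\v{s}ek, R.~Seidel and E.~Welzl. How to net a lot with little: small $\epsilon$-nets for disks and halfspaces. In \emph{Proc. 6th Symposium on Computational Geometry}, pages 16--22, 1990.

\bibitem{MV} N.~H. Mustafa and K.~Varadarajan. Epsilon-approximations and epsilon-nets. Chapter~47 of \emph{Handbook of Discrete and Computational Geometry}, third edition, 2017. arXiv:1702.03676.

\bibitem{Naszodi} M.~Nasz\'odi. On some covering problems in geometry. \emph{Proc. Amer. Math. Soc.}, 144, 2016.

\bibitem{OAI} OpenAI. Translative covering densities of order $n\log n$. Preprint, github.com/openai/math, 2026.

\bibitem{PT} J.~Pach and G.~Tardos. Tight lower bounds for the size of epsilon-nets. \emph{J. Amer. Math. Soc.}, 26:645--658, 2013.

\bibitem{Rogers} C.~A. Rogers. A note on coverings. \emph{Mathematika}, 4:1--6, 1957.

\bibitem{small} Small weak $\varepsilon$-nets in the plane: the exact constant for three points is $1/2$, and tighter bounds for more. Preprint, arXiv:2612.43873.

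\bibitem{balls3} Tight bounds for strong epsilon-nets for three-dimensional balls and axis-parallel ellipses. Preprint, arXiv:2612.15139.

\end{thebibliography}

\end{document}
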